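# Converse negative imaginary theorems for a single plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known converse theorems deduce that a controller is negative imaginary (NI) from its stability against a whole class of plants. We ask how much of the NI property is forced by stability with one plant. For any undamped scalar NI plant in modal form, a stabilising controller of order $k$ satisfies the strict NI inequality at all but $\lfloor k/2\rfloor$ of the resonances, and this is sharp. For $n\times n$ NI plants of order at most $N$ and static gain at most $I$, we study the largest portion of a fixed band on which a stabilising controller of order $k$ can violate a normalised NI inequality by $\epsilon$. For small $\epsilon$ and $k\ge 3n+8$, the infimum of this portion over the plants is $\min\{1,k/(N\epsilon^{n-1})\}$, up to factors depending only on $n$. For reciprocal plants with $n\ge2$, the exponent $n-1$ becomes $n$. For fixed $k$ and $\epsilon$, the portion tends to zero in probability for a structure with Poisson frequencies and Gaussian mode shapes as its modal density grows. Finally, there is one structure with infinitely many modes for which every stable rational controller leaving no closed-loop pole in the open right half plane is NI.

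## 1 Introduction

A converse theorem shows that a robust stability condition cannot be relaxed. Such theorems are available for small gain (Zhou, Doyle & Glover, 1996, Theorem 9.1), passivity (Colgate & Hogan, 1988; Khong & van der Schaft, 2018) and integral quadratic constraints (Khong & Kao, 2021). Matrix versions for uncertainty described by scaled relative graphs were recently given by Zhang, Zhao, Braun and Chen (2026). In all of these results the controller comes first, and a destabilising member of an infinite uncertainty class is then tuned to it.

Negative imaginary (NI) systems (Lanzon & Petersen, 2008; Petersen & Lanzon, 2010) model flexible structures with colocated force inputs and position outputs. Their converse theory is due to Khong, Zhao and Lanzon (2023), who proved in particular that a stable controller must be strictly NI if it stabilises every NI plant whose static gain obeys a given bound.

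A controller in service, however, meets only one structure, typically with far more modes than the controller has states. Does that one plant already force the controller to be NI, even when it is known exactly? The closest antecedent known to us is the observation that an undamped infinite-dimensional structure cannot be stabilised by control of finite bandwidth, even without model error (see von Flotow & Vos, 1991). That observation concerns roll-off, and gives neither a multivariable NI inequality nor a bound at finite order.

We answer the question for linear time-invariant controllers. Theorem 1 gives an exact count for undamped scalar plants. For $n\times n$ plants, let $\delta(P,k,\epsilon)$ be the largest portion of the band $[1,2]$ on which a controller of order at most $k$ that stabilises $P$ can violate a normalised NI inequality by $\epsilon$. Theorems 2 and 3, the main results, show that for small $\epsilon$ and $k\ge 3n+8$,

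$$
\inf_P\delta(P,k,\epsilon)\asymp\min\Big\{1,\frac{k}{N\epsilon^{\kappa}}\Big\},\qquad
\kappa=\begin{cases}n-1&\text{for general plants},\\ n&\text{for reciprocal plants, } n\ge2.\end{cases}\tag{1}
$$

The infimum is over NI plants of order at most $N$ with $P(0)\le I$, and the implied constants depend only on $n$. The plant that achieves the upper bound depends on $N$, $k$ and $\epsilon$, but not on the controller. Theorem 4 shows that $\delta\to0$ also for a random structure involving no tuning, though without a rate. Theorem 5 obtains the NI inequality at all frequencies, for stable controllers of all orders, from one plant with infinitely many modes.

Several tools are borrowed. The multiplier in Theorem 1 comes from generalised Hermite–Biehler root counting (Datta, Ho & Bhattacharyya, 2000). Controllers of bounded order are compactified through their minors, in the manner of Martin and Hermann (1978) and Rosenthal (1994). We also use a resolvent bound of Davies and Simon (2006), and an arc length estimate of the kind used by LeVeque and Trefethen (1984).

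Section 2 fixes the notation. Section 3 establishes the matrix results that determine the exponent $\kappa$. The converse theorems are proved in Section 4, and Section 5 concludes.

## 2 Notation and preliminaries

### 2.1 Basic notation

The open right half plane is $\mathbb C_+$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\rho$ for the spectral radius. The proper real-rational $n\times n$ matrices form $\mathcal R^{n\times n}$, and $\mathcal{RH}_\infty$ denotes the stable ones. The order $\deg G$ is the McMillan degree.

The letter $c$ denotes positive constants that may change between occurrences. Unless stated otherwise, these and the constants in $O(\cdot)$ depend only on $n$. Given an integer $m\ge1$, the *cells* are the $m$ closed intervals of length $1/m$ into which $[1,2]$ divides.

### 2.2 Feedback stability

The positive feedback system $[P,C]$ is *stable* if

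$$
\begin{bmatrix}I\\ C\end{bmatrix}(I-PC)^{-1}\begin{bmatrix}I&P\end{bmatrix}\in\mathcal{RH}_\infty .
$$

Let $C=YX^{-1}$ be a right coprime polynomial factorisation. If $[P,C]$ is stable, coprimeness shows that $(X-PY)^{-1}$ has no pole in $\mathbb C_+$. If $P$ has none either, then

$$
\det(X-PY)\ne0\quad\text{on }\mathbb C_+ .\tag{2}
$$

### 2.3 Negative imaginary systems

Only systems without poles at the origin are needed.

**Definition 1.** A system $G\in\mathcal R^{n\times n}$ with no poles in $\mathbb C_+\cup\{0\}$ is *NI* if

(i) $j(G(j\omega)-G(j\omega)^*)\ge0$ whenever $\omega>0$ and $j\omega$ is not a pole;

(ii) every pole $j\omega_0$ with $\omega_0>0$ is simple, and $j$ times its residue is positive semidefinite.

It is *strictly NI* (SNI) if it is stable and the inequality in (i) is strict. It is *reciprocal* if $G=G^T$.

Let $\mathcal P$ be the set of these NI systems with $P(0)\le I$. A *mode* of frequency $\varpi>0$ and shape $v\in\mathbb C^n$ is

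$$
\Pi_{\varpi,v}(s)=\frac{vv^*}{\varpi+js}+\frac{\bar vv^T}{\varpi-js}.\tag{3}
$$

It is strictly proper, NI, of order at most two, and Hermitian on the imaginary axis. For real $v$ it equals $2\varpi vv^T/(s^2+\varpi^2)$ and is called a *real mode*.

The next definition measures failure of the NI inequality.

**Definition 2.** For $X,Y\in\mathbb C^{n\times n}$ with $\ker X\cap\ker Y=\{0\}$, let

$$
\nu(X,Y)=\max_{v\ne0}\frac{2\operatorname{Im}\big((Xv)^*Yv\big)}{|Xv|^2+|Yv|^2}.
$$

The *deficit* of $C=YX^{-1}\in\mathcal R^{n\times n}$ is the continuous function $\nu_C(\omega)=\nu(X(j\omega),Y(j\omega))$. Put

$$
\delta(P,k,\epsilon)=\sup_C\ \operatorname{meas}\{\omega\in[1,2]:\nu_C(\omega)\ge\epsilon\},
$$

where $C\in\mathcal R^{n\times n}$ ranges over the controllers with $\deg C\le k$ and $[P,C]$ stable. The supremum of the empty set is zero.

Away from poles, $\nu_C(\omega)$ is the least $\nu$ for which $j(C-C^*)+\nu(I+C^*C)\ge0$ at $j\omega$. Thus a stable $C$ is NI exactly when $\nu_C\le0$ on $(0,\infty)$. Unstable controllers are allowed in the definition of $\delta$.

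Two results from the literature will be used.

**Lemma 1** (Khong, Zhao & Lanzon, 2023, Theorems 5 and 6). *Let $C\in\mathcal{RH}_\infty$.*

*(a) $[P,C]$ is stable for all $P\in\mathcal P$ if and only if $C$ is SNI, $C(\infty)\ge0$ and $C(0)<I$.*

*(b) $[P,C]$ is stable for all $P\in\mathcal P$ with $P(\infty)\ge0$ and $P(0)<I$ if and only if $C$ is SNI and $C(0)\le I$.*

**Lemma 2** (Davies & Simon, 2006, Theorem 1). *If $A\in\mathbb C^{n\times n}$ and $|\lambda|>\|A\|$, then*

$$
\operatorname{dist}(\lambda,\operatorname{spec}A)\,\|(\lambda I-A)^{-1}\|\le\cot\frac{\pi}{4n}\le 2n .
$$

We treat the two cases of (1) together by means of an index $r$. The general case is $r=1$. The reciprocal case is $r=2$, and requires $n\ge2$. In both,

$$
\kappa=n+r-2 .
$$

## 3 Matrix results

The identity $\max_U\rho(UM)=\|M\|$, with $U$ unitary, underlies the converse small-gain theorem. We first bound the number of unitary matrices needed to obtain it approximately for all $M$ at once.

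**Lemma 3.** *For $0<t\le1$ there is a set $\mathcal U_t$ of at most $ct^{-\kappa}$ unitary matrices, symmetric if $r=2$, such that*

$$
\max_{U\in\mathcal U_t}\rho(UM)\ge(1-4nt)\|M\|\qquad\text{for all }M\in\mathbb C^{n\times n}.
$$

**Proof.** Partition matrices according to $\mathbb C^r\oplus\mathbb C^{n-r}$, omitting empty blocks. Put $D=\sqrt t\,I_r\oplus I_{n-r}$ and $\theta=3^{-n-1}/8$. A *frame* is a pair $Q=(Q_1,Q_2)$ of unitary matrices, with $Q_2=Q_1^T$ if $r=2$.

**Step 1:** We construct $\mathcal U_t$ so that, for every frame, some $U\in\mathcal U_t$ and $\phi\in\mathbb R$ satisfy

$$
\|D^{-1}(V-I)D^{-1}\|\le\theta,\qquad V=e^{j\phi}Q_1^*UQ_2^* .\tag{4}
$$

It suffices to treat the frames in a neighbourhood of $(I,I)$ that does not depend on $t$. Indeed, replacing each $U$ by $Q_1^0UQ_2^0$ then treats a neighbourhood of any frame $Q^0$, and the set of frames is compact.

Let $a$ be a real symmetric $r\times r$ matrix of trace zero. Let $b$ be an $(n-r)\times r$ matrix, complex if $r=1$ and real if $r=2$. They have $2(r-1)$ and $2(n-r)$ real parameters, respectively. For small $a,b,\phi$ and $Q$ near $(I,I)$, set

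$$
U(a,b)=\exp\Big(j\begin{bmatrix}a&b^*\\ b&0\end{bmatrix}\Big),\qquad
H=-j\log\big(e^{j\phi}Q_1^*U(a,b)Q_2^*\big).
$$

The matrix $H$ is Hermitian, is real if $r=2$, and is smooth in all variables. At $Q=(I,I)$ we have $H_{11}=\phi I+a$ and $H_{21}=b$. By the implicit function theorem, $H_{11}=0$ determines $(\phi,a)$ as a smooth function of $(Q,b)$. The further equation $H_{21}=0$ then determines $b$ as a smooth function of $Q$.

Round this $b$ to a grid of mesh $\mu\sqrt t$. Solve $H_{11}=0$ again for $(\phi,a)$, and round $a$ to a grid of mesh $\mu t$. The result has $H_{11}=O(\mu t)$ and $H_{21}=O(\mu\sqrt t)$. Moreover, $H_{22}$ is as small as we please if $\mu$ and the neighbourhood are small. We can therefore fix both, independently of $t$, so that $\|D^{-1}HD^{-1}\|\le\log(1+\theta)$.

Since $\|D\|\le1$, we have $\|D^{-1}H^iD^{-1}\|\le\|D^{-1}HD^{-1}\|^i$ for $i\ge1$. Hence $V=e^{jH}$ satisfies (4). The number of grid points $(a,b)$ is $O(t^{-2(r-1)-(n-r)})=O(t^{-\kappa})$.

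**Step 2:** We choose a frame adapted to $M$. Assume $\|M\|=1$, and take unit vectors with $Mx=y$. There are a frame and a unit vector $w\in\mathbb C^r\oplus0$ with $Q_1w=x$ and $Q_2y=w$. This is clear for $r=1$. For $r=2$, choose $w$ with $w^Tw=y^Tx$. The pairs $(w,\bar w)$ and $(x,\bar y)$ then have the same Gram matrix, so a unitary $Q_1$ maps the first to the second.

The contraction $T=Q_2MQ_1$ satisfies $Tw=w$. Put $\lambda=1+t$ and $R=(\lambda I-T)^{-1}$. Then

$$
R_{22}=(\lambda I-T')^{-1},\qquad T'=T_{22}+T_{21}(\lambda I-T_{11})^{-1}T_{12}.
$$

The matrix $T'$ is a contraction, because $T$ maps $(p,u)$ to $(\lambda p,T'u)$ when $p=(\lambda I-T_{11})^{-1}T_{12}u$.

Replacing the frame by $(Q_1\Theta,\Theta Q_2)$, where $\Theta=I_r\oplus\vartheta I$ and $|\vartheta|=1$, preserves $Tw=w$ and multiplies $T'$ by $\vartheta^2$. By the maximum modulus principle we may thus arrange that $|\det(\lambda I-T')|\ge1$. As $\|\lambda I-T'\|\le3$, this gives $\|R_{22}\|\le3^n$.

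For every $u$ we have $t|Ru|^2\le\operatorname{Re}u^*Ru$, and likewise for $R^*$. Hence $\|R\|\le1/t$, and $\|R_{12}\|,\|R_{21}\|\le(3^n/t)^{1/2}$. Consequently

$$
\|DRD\|\le4\cdot3^n,\qquad DRDw=w .
$$

**Step 3:** Take $U$ and $V$ from (4) for this frame. Let

$$
\tilde R=(\lambda V^*-T)^{-1},\qquad \Xi=\lambda\,(DRD)\,D^{-1}(V^*-I)D^{-1}.
$$

Then $\|\Xi\|\le1/3$ and $(I+\Xi)D\tilde RD=DRD$. Thus $|D\tilde RDw-w|\le1/2$, which gives $t|w^*\tilde Rw|\ge1/2$. It follows that $\|(\lambda I-VT)^{-1}\|=\|\tilde R\|\ge1/(2t)$.

By Lemma 2, $VT$ has an eigenvalue within $4nt$ of $\lambda$. Since $VT=e^{j\phi}Q_1^*UMQ_1$, the claim follows. ∎

We next convert these matrices into local models of a plant. A *profile* is a function

$$
F(z)=F_0+\sum_{i=1}^n\frac{v_iv_i^*}{jz+\tau_i},\qquad F_0=F_0^*,\quad \tau_i\in\mathbb R,\quad z\in\mathbb C_+ .
$$

It is *real* if $F_0$ and the $v_i$ can be taken real, which is automatic for $n=1$.

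**Lemma 4.** *For $0<\epsilon<1$ there is a set $\mathcal F_\epsilon$ of at most $c\epsilon^{-\kappa}$ profiles, real if $r=2$, with the following property. If $\nu(X,Y)\ge\epsilon$, then $\det(X-F(z)Y)$ has an isolated zero in $\mathbb C_+$ for some $F\in\mathcal F_\epsilon$.*

**Proof.** Put $A=X+jY$ and $B=X-jY$. We first find $O(\epsilon^{-\kappa})$ unitary matrices $U$, independent of $X$ and $Y$, for one of which $\det(A+\zeta UB)$ has an isolated zero in $|\zeta|<1$.

Suppose that $A$ is invertible, and let $M=BA^{-1}$. Then $\nu(X,Y)=(\|M\|^2-1)/(\|M\|^2+1)$, so $\|M\|\ge1+\epsilon$. Lemma 3 with $t=\epsilon/(12n)$ supplies $U\in\mathcal U_t$ with $\rho(UM)>1$, as required.

Suppose that $A$ is singular. Then $\zeta=0$ is a zero, and we need only $\det(A+UB)\ne0$. Let the $d$ columns of $K$ and of $L$ be bases of $\ker A$ and $\ker A^T$. The matrix $BK$ has rank $d$, and the coefficient of $\zeta^d$ in $\det(A+\zeta ZB)$ is a nonzero multiple of $\det(L^TZBK)$.

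Some complex symmetric $Z$ makes this coefficient nonzero. Take a basis $\{e_i\}$ of the intersection of the ranges of $L$ and $BK$, and extend it by $\{f_i\}$ and by $\{g_i\}$ to bases of the two ranges. These vectors are together independent. So there is a symmetric bilinear form that pairs $e_i$ with $e_i$ and $f_i$ with $g_i$ to give $1$, all other pairings among them being zero.

Thus $Z\mapsto\det(A+ZB)$ is a nonzero polynomial of degree at most $n$ on the symmetric matrices. By analytic continuation in $H$, no such polynomial vanishes at $e^{jH}$ for all real symmetric $H$. Since these polynomials lie in a space of finite dimension, there is a finite set of symmetric unitary matrices, depending only on $n$, on which none of them vanishes identically. Add this set to $\mathcal U_t$.

Finally, multiply each $U$ by a unimodular scalar so that $1$ is not an eigenvalue. This only rotates the zeros. Define

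$$
F(z)=-j(I+\zeta U)^{-1}(I-\zeta U),\qquad \zeta=\frac{1-z}{1+z}.
$$

Then $(I+\zeta U)(X-FY)=A+\zeta UB$. On an eigenvector of $U$ with eigenvalue $u$, the matrix $F$ acts as $-\tau+(1+\tau^2)/(jz+\tau)$, where $\tau=j(1+u)/(1-u)$ is real. So $F$ is a profile. It is real when $U$ is symmetric, since $U$ then has a real orthonormal eigenbasis. ∎

The last matrix result is used to show that the exponent $\kappa$ cannot be lowered.

**Lemma 5.** *Let $W_1$ consist of the first $r$ columns of a Haar distributed $n\times n$ unitary matrix. Let $W_2$ be the first standard basis vector if $r=1$, and let $W_2=W_1$ if $r=2$. If $\|S\|\le1$, with $S=S^T$ when $r=2$, then for all $t>0$,*

$$
\Pr\big(\|W_2^TSW_1-I_r\|\le t\big)\le ct^{\kappa+1}.
$$

**Proof.** We may assume that $t$ is small.

For $r=1$, the event implies $|e^*W_1-1|\le2t$ for a fixed unit vector $e$. The component of $W_1$ orthogonal to $e$ is then $O(\sqrt t)$. Hence the event is covered by $O(t^{-(n-1)})$ balls of radius $O(t)$ in a sphere of dimension $2n-1$, and has probability $O(t^n)$.

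For $r=2$, Takagi's factorisation and Haar invariance let us assume that $S$ is diagonal with $0\le S\le I$. Write $W_1=A+jB$ with $A,B$ real. Then

$$
I-\operatorname{Re}(W_1^TSW_1)=A^T(I-S)A+B^T(I+S)B .
$$

The event therefore implies $\|(I-S)^{1/2}W_1\|\le2\sqrt t$, and so $\|W_1^TW_1-I\|\le5t$. Together with $W_1^*W_1=I$, this shows that $A^TA-I$, $B^TB$ and $A^TB$ are all $O(t)$.

The real $n\times2$ isometries form a compact manifold of dimension $2n-3$. Thus $A$ is within $O(t)$ of one of $O(t^{-(2n-3)})$ fixed isometries $A_0$. The component of $B$ in the range of $A_0$ is $O(t)$, and its other $2(n-2)$ coordinates are $O(\sqrt t)$. The event is consequently covered by $O(t^{-(3n-5)})$ balls of radius $O(t)$ in the manifold of complex isometries. That manifold has dimension $4n-4$, so the probability is $O(t^{n+1})$. ∎

## 4 Converse NI results for a single plant

### 4.1 Scalar plants

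In the scalar case every undamped modal plant yields a converse theorem, with an exact constant.

**Theorem 1.** *Let $P(s)=\sum_{i=1}^m\alpha_i/(s^2+\omega_i^2)$, where $\alpha_i>0$ and $0<\omega_1<\dots<\omega_m$, and let $k\ge1$. If $\deg C\le k$ and $[P,C]$ is stable, then*

$$
\#\{i:\nu_C(\omega_i)\ge0\}\le\min\{m,\lfloor k/2\rfloor\}.
$$

*For every such $P$ and $k$, equality is attained by a stable controller.*

**Proof.** (Bound) Write $P=q/p$ and $C=b/a$ in lowest terms, with $p$ and $q$ even. The polynomial $\chi=pa-qb$ is Hurwitz, so $b(j\omega_i)\ne0$. The function

$$
\Phi(s)=\frac{\chi(s)\,b(-s)}{\chi(-s)\,b(s)}
$$

is unimodular on the imaginary axis. Let $d_-\le k$ be the number of zeros of $b$ in the open left half plane. Let $d_+$ be $\deg\chi$ plus the number of zeros of $b$ in $\mathbb C_+$. Imaginary zeros of $b$ cancel in $\Phi$. Hence $\deg\Phi\le d_++d_-$, and $\Phi(j\omega)$ has winding number $d_+-d_->0$ as $\omega$ traverses $\mathbb R\cup\{\infty\}$.

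Assign to each solution of $\Phi(j\omega)=1$ the direction $+1$, $0$ or $-1$ in which the phase crosses $2\pi\mathbb Z$. The directions sum to $d_+-d_-$, and the multiplicities sum to at most $d_++d_-$. Multiplicity minus direction is always nonnegative. It is at least $2$ wherever the derivative of the phase is nonpositive. So there are at most $d_-$ solutions of the latter kind.

Now $\chi/b=-q(1-1/(PC))$, and $q$ is real on the axis. Thus $\Phi(\pm j\omega_i)=1$, and at both points the derivative of the phase is

$$
\frac{4\omega_i}{\alpha_i}\operatorname{Im}\frac{a(j\omega_i)}{b(j\omega_i)} .
$$

This is nonpositive exactly when $\nu_C(\omega_i)\ge0$. There are therefore at most $d_-/2$ such indices.

(Sharpness) Let $\ell=\min\{m,\lfloor k/2\rfloor\}$. The function $P(j\omega)$ increases between its positive poles. Hence the zeros $\pm j\sigma_i$ of $1+P$ are simple and satisfy $\omega_1<\sigma_1<\dots<\omega_m<\sigma_m$.

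For $g=\beta(s)/(s+1)^k$ with $\beta$ real and $\deg\beta\le k$, we have

$$
\operatorname{Im}g(j\omega)=\frac{\omega f(\omega^2)}{(1+\omega^2)^k},\qquad \deg f\le k-1 .
$$

Every such real polynomial $f$ occurs, since the linear map $g\mapsto f$ has only the constants in its kernel. Using at most $k-1$ sign changes, choose $f$ positive at $\omega_1^2,\dots,\omega_\ell^2$ and negative at every $\sigma_i^2$.

Take $C=-1+\eta g$ with small $\eta>0$. Then $\nu_C(\omega_i)>0$ for $i\le\ell$. To first order in $\eta$, the closed-loop pole near $j\sigma_i$ has real part

$$
\eta\operatorname{Im}g(j\sigma_i)\Big/\frac{dP(j\omega)}{d\omega}\Big|_{\omega=\sigma_i}<0 .
$$

The poles other than these and their conjugates are near $-1$. Hence $[P,C]$ is stable. ∎

For example, let $P=1/(s^2+1)$. Every stabilising controller of order one has $\operatorname{Im}C(j)<0$. In contrast, $C=-20(s+3)^2/((s+1)(s+9))$ has $\operatorname{Im}C(j)>0$ and gives the Hurwitz polynomial $s^4+10s^3+30s^2+130s+189$. However many modes the plant has, no second-order stabilising controller can do this at two of them.

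### 4.2 Multivariable plants

Say that a sequence of plants $P_l$ *displays* a profile $F$ at $\omega$ if there are real $\omega_l\to\omega$ and positive $\eta_l\to0$ such that

$$
P_l(j\omega_l+\eta_lz)\to F(z)\quad\text{locally uniformly on }\mathbb C_+ .
$$

The next lemma holds because a controller of bounded order can vary rapidly near only a few frequencies.

**Lemma 6.** *Let $m,k\ge1$ and $0<\epsilon<1$. Suppose that the NI plants $P_l$ display every $F\in\mathcal F_\epsilon$ at each of the $m$ cell midpoints. Then $\delta(P_l,k,2\epsilon)\le3k/m$ for all large $l$.*

**Proof.** Suppose not. Along a subsequence there are then stabilising controllers $C_l=Y_lX_l^{-1}$ of order at most $k$ for which $\{\nu_{C_l}\ge2\epsilon\}$ meets more than $3k$ cells.

Let $\pi_l(s)$ be the vector of $n\times n$ minors of $\begin{bmatrix}X_l\\ Y_l\end{bmatrix}$. Its entries are real polynomials of degree at most $k$, since $C_l$ is proper and $\deg\det X_l=\deg C_l$. Normalise the coefficient vector and pass to a subsequence on which $\pi_l\to\pi\ne0$. Then $\pi(j\omega)=0$ for at most $k/2$ midpoints $\omega$.

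Consider any other midpoint. The vectors of minors of $2n\times n$ matrices form a closed cone, so $\pi(j\omega)$ is that of a full-rank matrix $\begin{bmatrix}X\\ Y\end{bmatrix}$. For each $F\in\mathcal F_\epsilon$, the Cauchy–Binet formula gives

$$
\det(X_l-P_lY_l)(j\omega_l+\eta_lz)\to\det(X-F(z)Y)
$$

locally uniformly. By (2) and Hurwitz's theorem, the limit has no isolated zero in $\mathbb C_+$. Lemma 4 now gives $\nu(X,Y)<\epsilon$. As $\nu$ is a continuous function of the nonzero vector of minors, $\nu_{C_l}(\omega)<\epsilon$ for large $l$.

Fix a large $l$. More than $2k$ cells then have deficit below $\epsilon$ at the midpoint and at least $2\epsilon$ at some other point. For any $\epsilon'\in(\epsilon,2\epsilon)$, each of these cells has an interior point where $\nu_{C_l}=\epsilon'$. At such a point,

$$
\det\big[\epsilon'(X_l^*X_l+Y_l^*Y_l)+j(X_l^*Y_l-Y_l^*X_l)\big](j\omega)=0 .
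$$

By the Cauchy–Binet formula, the left side is a polynomial in $\omega$ of degree at most $2k$. It vanishes identically for at most $n$ values of $\epsilon'$. Any other value of $\epsilon'$ gives a contradiction. ∎

A profile can be built into a plant at the cost of $2n$ weak modes.

**Lemma 7.** *Let $P$ be a finite sum of modes, none of frequency $\omega>0$. Let $F$ be a profile, $K\subset\mathbb C_+$ a compact set and $\theta>0$. For all small $\eta>0$ there is a sum $\Delta_\eta$ of $2n$ modes such that*

$$
\|(P+\Delta_\eta)(j\omega+\eta z)-F(z)\|<\theta\quad\text{on }K .
$$

*As $\eta\to0$, $\Delta_\eta$ tends to zero at $s=0$ and locally uniformly on $\mathbb C_+$. Its modes are real if $F$ and the modes of $P$ are real.*

**Proof.** Write $F_0-P(j\omega)$ as a sum of $n$ terms $\pm uu^*$. Each term is the uniform limit on $K$ of $\Lambda uu^*/(jz\pm\Lambda)$ as $\Lambda\to\infty$. Hence $F-P(j\omega)$ is within $\theta/2$ on $K$ of a sum

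$$
\sum_{i=1}^{2n}\frac{v_iv_i^*}{jz+\tau_i}.\tag{5}
$$

Take $\Delta_\eta=\sum_i\Pi_{\omega+\eta\tau_i,\sqrt\eta\,v_i}$. At $s=j\omega+\eta z$, the first terms in (3) add up to (5) exactly, and the second terms tend to zero with $\eta$. Also $P(j\omega+\eta z)\to P(j\omega)$ on $K$. The remaining claims follow from (3). ∎

We can now prove the upper bound in (1).

**Theorem 2.** *Let $N,k\ge1$ and $0<\epsilon<1$. There is a finite sum of modes $P\in\mathcal P$, reciprocal if $r=2$, such that $\deg P\le N$ and*

$$
\delta(P,k,\epsilon)\le\frac{c\,k}{N\epsilon^\kappa}.
$$

**Proof.** Let $m=\lfloor N/(4n\,\#\mathcal F_{\epsilon/2})\rfloor$. If $m=0$, then $N\epsilon^\kappa=O(1)$, and $P=0$ suffices because $\delta\le1$.

Otherwise, let $K_l$ be compact sets exhausting $\mathbb C_+$. For each $l$, start from the zero plant. Apply Lemma 7 once for every pair consisting of a midpoint and a profile in $\mathcal F_{\epsilon/2}$. Use $K=K_l$, $\theta=1/l$, and an unused frequency within $1/l$ of the midpoint. At each application, take $\eta<1/l$ so small that the earlier approximations persist and the static gain stays below $I$.

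The resulting plants $P_l\in\mathcal P$ have order at most $N$ and display every profile at every midpoint. By Lemma 6, $\delta(P_l,k,\epsilon)\le3k/m$ for large $l$. ∎

The next theorem shows that no plant does better, whether damped or undamped.

**Theorem 3.** *There is $\epsilon_0>0$, depending only on $n$, for which the following holds. Let $N\ge1$, $k\ge3n+8$ and $0<\epsilon\le\epsilon_0$. Let $P\in\mathcal P$ have order at most $N$, and be reciprocal if $r=2$. Then there is $C\in\mathcal{RH}_\infty$ of order at most $k$ such that $[P,C]$ is stable and*

$$
\operatorname{meas}\{\omega\in[1,2]:\nu_C(\omega)\ge\epsilon\}\ge c\min\Big\{1,\frac{k}{N\epsilon^\kappa}\Big\}.
$$

**Proof.** Put $t=41\epsilon$ and $c_0=4\cdot10^4$. We take $\epsilon_0$ small enough for Step 2, and so that $t\le1/22$.

**Step 1:** We pass to scattering variables. By Lemma 1(a), $C_0=I/(s+2)$ stabilises $P$. Hence

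$$
S=[(s+2)I-P]^{-1}[(s-2)I+P]
$$

belongs to $\mathcal{RH}_\infty$. We have $S=2(I+Z)^{-1}-I$, where $Z=(2I-P)/s$. For $\omega>0$ away from poles, $Z+Z^*=j(P-P^*)/\omega\ge0$. Therefore $\|S\|_\infty\le1$ and $\deg S\le N+n$, and $S$ is symmetric if $r=2$. Let $S_0=\frac{s-2}{s+2}I$, which corresponds to $P=0$.

For $M\in\mathcal{RH}_\infty$ with $\|M(\infty)\|<1$, define

$$
C=(I+M)\,[(s+2)I-(s-2)M]^{-1}.\tag{6}
$$

Then $(I-PC)(I-S_0M)=(I-PC_0)(I-SM)$. It follows that $C$ and $[P,C]$ are both stable provided that

$$
(I-SM)^{-1},\ (I-S_0M)^{-1}\in\mathcal{RH}_\infty .\tag{7}
$$

Since $C^{-1}=2I+s(I-M)(I+M)^{-1}$, we also have $\deg C\le n+\deg M$.

At $s=j\omega$, the vectors $x=[(s+2)I-(s-2)M]v$ and $Cx=(I+M)v$ satisfy $\operatorname{Im}x^*Cx=\omega(|Mv|^2-|v|^2)$. If $\omega\in[1,2]$ and $1\le\|M(j\omega)\|\le2$, then $|x|^2+|Cx|^2\le81|v|^2$. In that case

$$
\nu_C(\omega)\ge\tfrac2{81}\big(\|M(j\omega)\|^2-1\big).\tag{8}
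$$

**Step 2:** We choose the directions in which $M$ acts. Draw a real skew-symmetric $A$ with $\|A\|\le1$ and a real symmetric $B$ with $I\le B\le2I$, uniformly and independently. Put

$$
Q(s)=2(I+A+sB)^{-1}-I .
$$

This matrix is stable and has order $n$. On the imaginary axis it is unitary, with Lipschitz constant at most $4$.

For $\omega\in[1,2]$, the matrix $A+j\omega B$ has bounded density on a fixed bounded set of skew-Hermitian matrices. The Cayley transform is a diffeomorphism onto an open subset of the unitary group. So $Q(j\omega)$ has density $O(1)$ with respect to Haar measure.

Form $W_1(s)$ and $W_2(s)$ from $Q(s)$ as in Lemma 5. Call a cell *clear* if

$$
\|\Sigma(j\omega)-I\|>c_0t\tag{9}
$$

throughout the cell, for both $\Sigma=W_2^TSW_1$ and $\Sigma=W_2^TS_0W_1$.

The real and imaginary parts of each entry of $S(j\omega)$ are rational in $\omega$, of degree at most $2(N+n)$, with values in $[-1,1]$. Unless constant, they take each value at most $2(N+n)$ times. Thus the curve $\omega\mapsto(\omega,S(j\omega),S_0(j\omega))$ has length $O(N)$ over $[1,2]$.

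Cut the cells into a total of $m+O(N/t)$ intervals, each of arc length at most $t$. If (9) fails somewhere in such an interval, then $\|\Sigma-I\|=O(t)$ at its left endpoint. By Lemma 5 this has probability $O(t^{\kappa+1})$. The expected number of cells that are not clear is therefore at most

$$
c_1(Nt^\kappa+mt^{\kappa+1}),
$$

where $c_1$ depends only on $n$. Take $m=\lceil4c_1Nt^\kappa\rceil$, and $\epsilon_0$ so small that $c_1t\le1/4$. We can then fix $A$ and $B$ for which at least $m/2$ cells are clear.

**Step 3:** We construct $M$. Select

$$
q=\min\big\{\lceil m/2\rceil,\ \lfloor k/(3n+8)\rfloor\big\}
$$

clear cells, with midpoints $\omega_1,\dots,\omega_q$. Let $\beta=1/(20m)$ and

$$
h(s)=\sum_{i=1}^q\Big(\frac{2\beta s}{s^2+2\beta s+\omega_i^2}\Big)^2 .
$$

At $s=j\omega$ with $\omega>0$, the $i$th term is $(1+ju_i)^{-2}$, where

$$
u_i=\frac{\omega^2-\omega_i^2}{2\beta\omega},\qquad |u_i|\ge\frac{|\omega-\omega_i|}{2\beta}.
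$$

The terms whose cells do not contain $\omega$ in their interior have total modulus at most

$$
8\beta^2m^2\sum_{i\ge0}\big(i+\tfrac12\big)^{-2}=\frac{\pi^2}{100}<\frac18 .
$$

Hence $|h|\le9/8$ on the whole axis, and $|h(j\omega)|\le1/8$ for $\omega\ge0$ outside the selected cells.

For $0.3\le u\le0.4$, both the real part of $(1+ju)^{-2}$ and the modulus of its imaginary part exceed $1/2$. For $\omega\ge\omega_i$ we have $1/(2\beta)\le du_i/d\omega\le1/\beta$. So each selected cell contains an interval of length at least $\beta/10$ on which

$$
\operatorname{Re}h\ge\tfrac38,\qquad|\operatorname{Im}h|\ge\tfrac38 .\tag{10}
$$

Let $J=1$ if $r=1$, and $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$ if $r=2$. Define

$$
G_\tau=(1-t)I_r+4\tau t\,hJ\quad(0\le\tau\le1),\qquad M=W_1G_1W_2^T .
$$

On the axis, $\|G_\tau-I\|\le6t$ and $\|M\|=\|G_1\|$. In particular, $\|M(\infty)\|=1-t$. Since $\deg M\le2n+8q$, the controller (6) has order at most $3n+8q\le k$.

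**Step 4:** We prove (7). For either choice of $\Sigma$, it is enough to show that $\det(I-\Sigma G_1)$ has no zero in the closed right half plane, including infinity. This holds for $G_0$, because $\|\Sigma G_0\|_\infty<1$. By the argument principle and conjugate symmetry, it remains to show that $I-\Sigma G_\tau$ is nonsingular at $j\omega$ for all $\tau\in[0,1]$ and $\omega\in[0,\infty]$.

Outside the selected cells this is immediate, since $\|G_\tau\|\le1-t/2$ there. Suppose that $\Sigma G_\tau w=w$ at a point of a selected cell, with $|w|=1$. Then

$$
|(I-\Sigma)w|\le6t,\qquad|G_\tau w|\ge1 .\tag{11}
$$

For $r=1$, the first inequality contradicts (9).

For $r=2$, the second inequality gives

$$
1\le(1-t)^2+9t|w^*Jw|+21t^2,
$$

so $|w^*Jw|\ge1/9$. Now $|w^*Jw|=2\,|\det[\operatorname{Re}w\ \ \operatorname{Im}w]|$. The matrix $[\operatorname{Re}w\ \ \operatorname{Im}w]$ therefore has smallest singular value at least $1/18$. Consequently $\|E\|\le18|Ew|$ for every real $2\times2$ matrix $E$.

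Since $\Sigma$ is a symmetric contraction, $I-\Sigma=E_1+jE_2$ with $E_1,E_2$ real symmetric and $E_1\ge0$. By (11), $|E_1^{1/2}w|^2\le6t$, so $\|E_1\|\le1944t$. Then $|E_2w|\le1950t$, so $\|E_2\|\le35100t$. This gives $\|I-\Sigma\|<c_0t$, again contradicting (9).

**Step 5:** We estimate the deficit. The eigenvalues of $G_1$ are $1-t+4th$ if $r=1$, and $1-t\pm4jth$ if $r=2$. Wherever (10) holds, it follows that $1+t/2\le\|M\|\le2$. By (8), $\nu_C\ge2t/81\ge\epsilon$ there.

These frequencies have measure at least $q/(200m)$. The choices of $q$ and $m$ give the stated bound. ∎

Theorems 2 and 3 together prove (1). Step 4 shows why reciprocity changes the exponent. A skew perturbation can add gain only along vectors whose real and imaginary parts are independent. A symmetric contraction that nearly fixes such a vector must nearly fix a whole plane, which by Lemma 5 is rarer by one power of $\epsilon$.

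### 4.3 Random and infinite-dimensional plants

In this subsection the sets $\mathcal F_\epsilon$ consist of real profiles. That is, we take $r=2$ if $n\ge2$ and $r=1$ if $n=1$.

The plant in Theorem 2 is carefully tuned. The next result shows that the qualitative conclusion needs no tuning.

**Theorem 4.** *Let $\{\varpi_i\}$ be a Poisson process of intensity $N$ on $[1,2]$. Let the $\psi_i$ be standard Gaussian vectors in $\mathbb R^n$, independent of each other and of the frequencies. Put*

$$
P_N(s)=\frac1N\sum_i\frac{\varpi_i\,\psi_i\psi_i^T}{s^2+\varpi_i^2}.
$$

*For fixed $n$, $k\ge1$ and $\epsilon>0$, we have $\delta(P_N,k,\epsilon)\to0$ in probability as $N\to\infty$.*

**Proof.** Fix $\omega\in(1,2)$, a real profile $F$, a compact set $K\subset\mathbb C_+$ and $\theta>0$. Constants in this proof may depend on these data. We claim that, with probability tending to one, some $\omega'$ with $|\omega'-\omega|\le\theta$ satisfies

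$$
\|P_N(j\omega'+z/N)-F(z)\|\le2\theta\quad\text{on }K .\tag{12}
$$

With $\tau_i=N(\varpi_i-\omega')$, which is a Poisson process of unit intensity, (3) gives

$$
P_N(j\omega'+z/N)=\frac12\sum_i\frac{\psi_i\psi_i^T}{jz+\tau_i}+\frac1{2N}\sum_i\frac{\psi_i\psi_i^T}{\omega'+\varpi_i-jz/N}.\tag{13}
$$

Fix a large $L$. Consider the $\ell=\lfloor\sqrt N\rfloor$ disjoint windows $|\tau|<L$ centred at $\omega'=\omega+2La/N$, for $a=1,\dots,\ell$.

First consider the modes outside a given window. Their sum $\frac12\sum\psi_i\psi_i^T/\tau_i$ has mean $\frac12\log\frac{2-\omega'}{\omega'-1}\,I$, and its entries have variance $O(1/L)$. On $K$ it differs from their part of the first sum in (13) by at most $c\sum|\psi_i|^2/\tau_i^2$, which has mean $O(1/L)$. Their part of the second sum tends in probability to $\frac12\log\frac{\omega+2}{\omega+1}\,I$, uniformly on $K$ and at a rate independent of the window.

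Put $F_*=\frac12\log\frac{4-\omega^2}{\omega^2-1}\,I$. Call a window *spoiled* if the contribution of the outside modes differs from $F_*$ by more than $\theta$ somewhere on $K$. For large $N$, each window is spoiled with probability at most $c/L$.

Next, approximate $F-F_*$ on $K$ within $\theta/2$ by a sum (5) with real $v_i$, as in Lemma 7. Take $L$ larger than all $|\tau_i|$ in that sum. Call a window *matching* if it contains exactly $2n$ modes, whose parameters $(\tau_i,\psi_i/\sqrt2)$ lie in fixed small neighbourhoods of those in (5). For large $N$, the modes of a matching window contribute $F-F_*$ to within $\theta$ on $K$.

The windows match independently, with a probability $p>0$ that does not depend on $N$. Hence at least $p\ell/2$ of them match, with probability tending to one. For each window, matching and being spoiled are independent events. By Markov's inequality, the probability that at least $p\ell/2$ windows are both matching and spoiled is at most $2c/L$. A matching unspoiled window satisfies (12). Letting $N\to\infty$ and then $L\to\infty$ proves the claim.

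Now fix $m$, and assume without loss of generality that $\epsilon<1$. Suppose that $\delta(P_N,k,\epsilon)>3k/m$ with outer probability bounded away from zero along a sequence of values of $N$. By the claim, we can select realisations along a subsequence that satisfy this inequality and display every member of $\mathcal F_{\epsilon/2}$ at every midpoint. This contradicts Lemma 6. Since $m$ is arbitrary, the theorem follows. ∎

Finally, infinitely many modes remove the tolerance, the exceptional frequencies and the bound on the controller order. Stability is here understood as the absence of closed-loop poles in $\mathbb C_+$.

**Theorem 5.** *There is a series $P_\star$ of real modes, converging locally uniformly on $\mathbb C_+$ and with total static gain at most $I$, such that the following hold for every $C\in\mathcal{RH}_\infty$.*

*(a) If $\det(I-P_\star C)$ has no zero in $\mathbb C_+$, then $C$ is NI.*

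*(b) If $C$ is NI and $C(0)\le I$, then $\det(I-P_\star C)$ has no zero in $\mathbb C_+$.*

**Proof.** List the pairs $(F,\omega)$ with $F\in\bigcup_{i\ge2}\mathcal F_{1/i}$ and $\omega>0$ rational, so that each pair occurs infinitely often. Let $K_l$ be compact sets exhausting $\mathbb C_+$, and let $P_0=0$.

For the $l$th pair, apply Lemma 7 to $P_{l-1}$ with $K=K_l$ and $\theta=1/l$, at an unused frequency $\omega_l$ within $1/l$ of $\omega$. Call the result $P_l$. Choose $\eta_l<1/l$ so small that $\|P_l-P_{l-1}\|\le2^{-l}$ at the origin, on $K_l$, and on the sets $j\omega_i+\eta_iK_i$ for $i<l$.

Then $P_l$ converges locally uniformly to a limit $P_\star$. For the profile $F$ of the $l$th pair,

$$
\|P_\star(j\omega_l+\eta_lz)-F(z)\|\le\frac1l+2^{-l}\quad\text{on }K_l .
$$

So the constant sequence $P_\star$ displays every listed profile at every positive rational frequency.

(a) If $C$ is not NI, then $\nu_C(\omega)\ge1/i$ for some rational $\omega>0$ and some $i\ge2$. By Lemma 4, $\det(I-F(z)C(j\omega))$ has an isolated zero in $\mathbb C_+$ for a listed profile $F$. Hurwitz's theorem then gives a zero of $\det(I-P_\star C)$ in $\mathbb C_+$.

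(b) The controllers $C_l=(1-1/l)C+I/(l(s+1))$ are SNI with $C_l(0)\le I$. By Lemma 1(b), $[P_l,C_l]$ is stable. By Hurwitz's theorem, $\det(I-P_\star C)$ either has no zero in $\mathbb C_+$ or vanishes identically. The latter is impossible, because $P_\star(\sigma)\to0$ as $\sigma\to+\infty$ by dominated convergence. ∎

## 5 Conclusions

A controller of low order can be forced to be nearly NI without any uncertainty in the plant. Every undamped scalar modal plant imposes the strict NI inequality at all but $\lfloor k/2\rfloor$ of its resonances. For $n$ ports, the best that one plant of order $N$ can enforce on a fixed band is given by (1), for small $\epsilon$ and $k\ge3n+8$. When $n\ge2$, reciprocity costs exactly one power of $\epsilon$.

These results recover the NI inequality, but not the conditions on $C(0)$ and $C(\infty)$ in Lemma 1. The proof of Theorem 2 gives no explicit spacing for the modes, and we have not determined how the constants depend on $n$. Whether the random plants of Theorem 4 attain the reciprocal rate in (1) remains open.
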